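# The Cost of Dropping Normality in Probit and Tobit with a Mismeasured Endogenous Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an endogenous covariate is also mismeasured, average partial effects (APEs) in IV-Probit and IV-Tobit are only partially identified. Evdokimov, Kalnina and Zeleneev (2024) give sharp bounds and root-$n$ confidence intervals under normality. We ask how far beyond these bounds an interval must reach, on Gaussian data, if it is to be valid without normality. For designs with a smooth index and large support, and apart from borderline parameter values, there are three answers. The excess is polynomially small, or of exact order $(\log n)^{-1/2}\exp(-b\sqrt{2\log n})$ with an explicit $b$, or of exact order $1/\log n$. One procedure attains all three. With normal regressors, a bound on the APE on the probability admits a polynomial rate if the response probability it implies lies between $\Phi(-1)\approx16\%$ and $\Phi(1)\approx84\%$, and does not if it lies outside. Assuming normality of the structural error alone restores a polynomial rate.

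## 1 Introduction

The IV-Tobit and IV-Probit estimators of Smith and Blundell (1986) and Rivers and Vuong (1988) recover the coefficients whether a covariate is structurally endogenous, mismeasured, or both. Evdokimov, Kalnina and Zeleneev (2024), henceforth EKZ, show that partial effects depend on the source of endogeneity, and they bound them sharply. They also let the first-stage error and the measurement error be normal mixtures. The structural error remains normal throughout.

This paper asks whether that last assumption can be removed. In the population the answer is encouraging. If the reduced-form errors are normal, Cramér's (1936) theorem forces the latent errors to be normal too. One might therefore hope for confidence intervals for APEs that are valid for all error distributions and are about as short as those of EKZ on Gaussian data.

We determine when a polynomial rate is possible. The answer depends on an explicit function $J$, which measures the effect of rare large errors on the APE. Under smoothness and support conditions on the regressors, and excluding borderline values, there are three cases.

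- If the Gaussian bound is attained at an end of the identified set for the structural variance and $J$ stays negative, the rate is polynomial. It is nearly root-$n$ in Tobit with a sufficiently dispersed index.
- If $J$ changes sign, no polynomial rate is possible. We find the exact order, which depends on the first zero of $J$.
- If the bound is attained in the interior, the exact order is $1/\log n$.

The lower bounds hold even when the slopes are known and all errors are finite normal mixtures.

Blundell and Powell (2004) drop normality in binary response models without measurement error, and Chesher, Kim and Rosen (2023) do so for Tobit coefficients. The closest mathematical work concerns the stability of Cramér's theorem. If a sum of independent variables is within $\delta$ of a normal law, its nondegenerate summands are within order $(\log 1/\delta)^{-1/2}$ of normal laws (Sapogov, 1959), and this order is sharp (Maloshevskii, 1968). See Chistyakov and Golinskii (1994) and Bobkov, Chistyakov and Götze (2015) for other metrics. Logarithmic rates also govern normal deconvolution (Fan, 1991) and estimation of the largest normal component of a distribution (Kim and Sen, 2026).

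These results cannot separate our three cases. The main new tool is Lemma 3, a sharp bound on the probability that a nearly degenerate summand makes a jump. From the stability literature we borrow Sapogov's truncation argument and the idea of almost factoring a normal law, here with a Poisson factor. Our confidence limit is a neighborhood procedure in the sense of Donoho (1988).

Sections 2 and 3 treat Tobit, and Section 4 treats Probit. Section 5 specializes to a normal index. Section 6 reinstates normality of the structural error. Proofs are in the Appendix.

## 2 The Model

We observe $n$ independent copies of $(Y,X,Z,W)$, where

$$Y=m(\theta_1X^*+\theta_2'W+U^*),\qquad X^*=\pi_1'Z+\pi_2'W+V^*,\qquad X=X^*+\varepsilon,$$

$m(s)=\max(s,0)$ and $\pi_1\ne0$. The blocks $(U^*,V^*)$, $\varepsilon$ and $(Z,W)$ are mutually independent. The vector $W$ includes an intercept, and $D\in\mathbb R^d$ collects the nonconstant entries of $(Z,W)$. The reduced-form index is

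$$Q=\theta_1(\pi_1'Z+\pi_2'W)+\theta_2'W=\text{constant}+\gamma'D.$$

We write $\varphi$ for characteristic functions, $\phi$ and $\Phi=1-\bar\Phi$ for the standard normal density and distribution function, and a tilde for an independent copy.

A *structure* $M$ specifies the coefficients and the laws of the three blocks. For a fixed $B$, let $\mathcal M$ contain all structures with

$$|\gamma|\le B,\qquad |\varphi_Q(t)|\le B|t|^{-5}.$$

The error distributions are unrestricted. Their locations can be absorbed in the intercepts.

Put $I=Q+\theta_1V^*+\tilde U^*$, with density $f_I$. The APEs of the $j$th nonconstant covariate on the mean and on the probability of a positive outcome are

$$APE_j^{\rm Tob}=\theta_jP(I>0),\qquad APE_j^{\Pr}=\theta_jf_I(0),$$

where $\theta_j$ is its coefficient. These agree with the definitions in EKZ. Let $A(M)$ be either APE or its negative. It then suffices to study upper confidence limits. A limit $\hat c_n$ is *uniformly valid* if

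$$\liminf_n\inf_{M\in\mathcal M}P_M\{A(M)\le\hat c_n\}\ge1-\alpha.$$

We evaluate such limits at a distribution $P_0$ from the Gaussian model. Let $U=U^*-\theta_1\varepsilon$ and $V=V^*+\varepsilon$.

**Assumption G.** $P_0$ is generated by a structure in $\mathcal M$ in which $\theta_1\neq0$, $(U,V)$ is centered nonsingular normal, and $D$ has a finite nonsingular covariance matrix.

## 3 Analysis of the Model

**The Gaussian bounds.** The reduced-form error $R=U+\theta_1V=U^*+\theta_1V^*$ contains no measurement error. Under $P_0$, let $\sigma_R^2$ be its variance and $\beta$ the regression coefficient of $U$ on $R$. In any structure,

$$S\equiv U-\beta R=\eta+\zeta,\qquad \eta=U^*-\beta R,\qquad \zeta=-\theta_1\varepsilon,$$

and $\zeta$ is independent of $(R,\eta)$. Under $P_0$, $S$ is $N(0,\omega^2)$ for some $\omega>0$ and is independent of $R$.

The Gaussian structures generating $P_0$ are indexed by $s=\operatorname{Var}\eta\in[0,\omega^2]$. They have $\sigma_{U^*}^2=\beta^2\sigma_R^2+s$, so $\omega^2$ is the width of the identified set in Proposition 1 of EKZ. Their index $I$ is distributed as

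$$I_s=Q+\sqrt{\tau^2+2s}\,N,\qquad \tau^2=\{\beta^2+(1-\beta)^2\}\sigma_R^2>0,$$

where $N$ is an independent standard normal variable. Let $G_s(a)$ be the value of $A$ computed with $I_s+a$ in place of $I$. The upper bound of EKZ is

$$\bar A=\max_{0\le s\le\omega^2}\psi(s),\qquad \psi(s)=G_s(0).$$

**Three cases.** Suppose the maximizer $s^*$ is unique. If it is an endpoint, define

$$J(a)=\pm\{G_{s^*}(a)+G_{s^*}(-a)-2G_{s^*}(0)\},$$

with the plus sign for $s^*=0$ and the minus sign for $s^*=\omega^2$. Since $\psi'(s)=G_s''(0)$, we have $J(a)=-|\psi'(s^*)|a^2+O(a^4)$ near zero.

- **Case I.** $s^*$ is an endpoint, $\psi'(s^*)\ne0$, and $\sup_{a\ge b}J(a)<0$ for every $b>0$.
- **Case II.** $s^*$ is an endpoint, $\psi'(s^*)\neq0$, and $J$ has a smallest positive zero $a^*$, with $J'(a^*)>0$.
- **Case III.** $s^*$ is interior and $\psi''(s^*)<0$.

The list omits only ties and tangencies, including a zero of $J$ at infinity. Set

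$$r_n=\frac1{\sqrt{\log n}}\exp\Big(-\frac{a^*}{\omega}\sqrt{2\log n}\Big)\ \text{ in Case II},\qquad r_n=\frac1{\log n}\ \text{ in Case III}.$$

**Lower bounds.**

**Proposition 1.** *Let Assumption G hold and let $\hat c_n$ be uniformly valid. In Cases II and III there is $c>0$, not depending on the procedure, such that*

$$\liminf_nP_0\{\hat c_n\ge\bar A+cr_n\}\ge1-\alpha.$$

*This remains true if validity is required only for structures with the true slopes, the true law of $(Z,W)$, and errors that are mean-zero finite normal mixtures. In Case I the display holds for every positive $r_n=o(n^{-1/2})$.*

For intuition, take $s^*=\omega^2$, where the extremal Gaussian structure has no measurement error. Suppose instead that a small fraction $\lambda$ of reports are off by $a/|\theta_1|$, and that the structural errors adjust to keep $S$ normal. The APE then changes by about $\lambda J(a)$. Cramér's theorem rules out an exact adjustment. However, the obstruction appears only near $S=\omega^2\log(1/\lambda)/a$, while the sample reaches only $\omega\sqrt{2\log n}$. Equating the two gives the exponential factor in Case II.

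**Inference.** Let $\mathcal P$ be the class of intersections of at most $2d+6$ open or closed half-spaces in the space of $(Y,X,D)$. Define

$$\operatorname{dist}(P,P')=\sup_{F\in\mathcal P}\big|\sqrt{P(F)}-\sqrt{P'(F)}\big|,\qquad \epsilon_n=\frac{\log n}{\sqrt n}.$$

The square roots make this distance sensitive to the tails. With $P_n$ the empirical distribution, let

$$\hat c_n=\sup\{A(M):M\in\mathcal M,\ \operatorname{dist}(P_M,P_n)\le\epsilon_n\}.\tag{1}$$

Probabilities involving (1) may be read as inner probabilities.

**Proposition 2.** *The limit (1) is uniformly valid. Suppose Assumption G holds and, for some $\varsigma>0$,*

$$P_0(Q>q)\ge\exp\{-(1+o(1))q^2/(2\varsigma^2)\}\quad\text{as }q\to\infty.$$

*Put $\kappa=\min\{1/2,\ \varsigma^2/(\varsigma^2+\sigma_R^2)\}$. With $P_0$-probability tending to one,*

$$\hat c_n-\bar A\le n^{-\kappa+o(1)}\ \text{ in Case I},\qquad \hat c_n-\bar A\le Cr_n\ \text{ in Cases II and III}.$$

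Thus $r_n$ is the exact order in Cases II and III. The exponent in Case I is optimal when $\varsigma\ge\sigma_R$.

**Remark 1.** The tail condition is used because low values of $R$ are observed only when $Q$ is large (compare Khan and Tamer, 2010). We do not claim that $\kappa$ is optimal when $\varsigma<\sigma_R$. The limit (1) establishes attainability and is not designed for computation.

## 4 Probit

Now let $m(s)=1\{s>0\}$ and $A=\pm APE_j^{\Pr}$, and normalize $|\gamma|=1$ in $\mathcal M$. Although $R$ is never observed, the two slow rates do not change.

**Proposition 3.** *Proposition 1 holds for Probit. If Assumption G holds and, under $P_0$, $D$ has a density bounded below by $ce^{-C|x|^2}$ for some $c,C>0$, then the conclusions of Proposition 2 hold for Probit with some $\kappa>0$.*

## 5 Illustration with a Normal Index

Let $Q\sim N(\mu,\sigma_Q^2)$, and put

$$\sigma_s^2=\sigma_Q^2+\tau^2+2s,\qquad z=\mu/\sigma_{s^*}.$$

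Then $\Phi(z)=P(I_{s^*}>0)$ is the average structural response probability at the bound.

**Proposition 4.** *Suppose Assumption G holds, $Q$ is normal, $\theta_j\ne0$, and $s^*$ is unique. For $\pm APE_j^{\rm Tob}$, Case I holds. For $\pm APE_j^{\Pr}$:*

1. *If $|z|<1$, Case I holds.*
2. *If $|z|>1$, Case II holds, and $a^*/\sigma_{s^*}$ is the positive root of $\cosh(zx)=e^{x^2/2}$.*
3. *If $s^*$ is interior, then $|z|=1$ and Case III holds.*

Consider the simulation design of EKZ with uncorrelated $U^*$ and $V^*$, and let the intercept $\mu$ vary. There $\sigma_Q^2=4$, $\sigma_R^2=5$, $\omega^2=4.8$ and $\sigma_s^2\in[7.4,17]$. The upper bound on $APE_1^{\Pr}$ in Tobit behaves as follows.

| Intercept | Case | Excess |
|---|---|---|
| $\mu^2<7.4$ (EKZ use $\mu=1$) | I | at most $n^{-4/9+o(1)}$ |
| $7.4<\mu^2<17$ | III | order $1/\log n$ |
| $\mu^2>17$ | II | order $(\log n)^{-1/2}e^{-(a^*/\omega)\sqrt{2\log n}}$ |

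All three cases therefore occur on open sets of parameters. The Case II rate exceeds $n^{-1/2}$ only when $\log n$ is above roughly $8(a^*/\omega)^2$. At realistic sample sizes it matters only when the identified set is wide relative to $a^*$, as happens when $|z|$ is near one.

## 6 Restoring One Distributional Assumption

Section 8 of EKZ relaxes normality of $V^*$ and $\varepsilon$ but keeps it for $U^*$. That single restriction removes both slow rates.

**Proposition 5.** *Restrict $\mathcal M$, and the supremum in (1), to structures in which $U^*$ is marginally normal. Under the conditions of Proposition 2 or 3, with $P_0$-probability tending to one, $\hat c_n-\bar A$ is at most $n^{-\kappa+o(1)}$ in Cases I and II, and at most $n^{-c}$ for some $c>0$ in Case III.*

## 7 Conclusion

With a normal structural error and our conditions on the regressors, the other errors can be left unrestricted while keeping a polynomial rate on Gaussian data. Once the structural error may also be a normal mixture, polynomial rates become impossible on open sets of parameters. Which situation applies can be read from $\psi$ and $J$, which depend only on the usual IV-Probit or IV-Tobit parameters and the law of the regressors. We have not studied rates at non-Gaussian reduced forms.

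## A Appendix

### A.1 Preliminaries

Rescale the latent outcome so that $\omega=1$. Positive constants $c,C$ may change from line to line. Two laws are "within $\delta$" if their distribution functions differ by at most $\delta$. For a variable $\xi$, put

$$\xi^\circ=\xi-\tilde\xi,\qquad v_\xi=E[(\xi^\circ)^2\wedge1].$$

If $\xi$ has median zero, the weak symmetrization inequality gives $E(\xi^2\wedge1)\le2v_\xi$. We use Cramér's theorem in this form: if the convolution of two probability measures is normal, then each is normal or a point mass.

Because $\tau>0$, the function $G_0$ has bounded variation and bounded derivatives of all orders. For symmetric $\Delta$, Fourier inversion gives

$$EG_0(\Delta)=\text{constant}+\int g(t)\varphi_\Delta(t)\,dt,\qquad |g(t)|\le Ce^{-\tau^2t^2/2}.\tag{A.1}$$

Here $g(t)e^{\tau^2t^2/2}$ is proportional to $\operatorname{Im}\varphi_Q(t)/t$ for $APE^{\rm Tob}$, and to $\operatorname{Re}\varphi_Q(t)$ for $APE^{\Pr}$. Taking $\varphi_\Delta(t)=e^{-st^2}$ gives $\psi(s)$.

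Let $\xi$ and $\zeta$ be independent, with $\xi+\zeta$ within $\delta$ of $N(0,1)$. Then

$$EG_0(\xi^\circ)-\bar A=\begin{cases}\tfrac12EJ(\xi^\circ),&s^*=0,\\[2pt] \tfrac12EJ(\zeta^\circ)+O(v_\zeta^2+\delta),&s^*=1.\end{cases}\tag{A.2}$$

The first line follows from symmetry. For the second, put $\mathcal Kf(a)=Ef(a+\zeta^\circ)-f(a)$ and $F(a)=EG_0(a+\xi^\circ)$. Symmetry gives $\|\mathcal Kf\|_\infty\le2v_\zeta(\|f\|_\infty+\|f''\|_\infty)$, so $\mathcal K^2F=O(v_\zeta^2)$. Bounded variation gives $(1+\mathcal K)F=G_1+O(\delta)$ uniformly. Apply $1-\mathcal K$ and evaluate at zero.

### A.2 Proof of Proposition 1

Let $\Pi=a(\mathrm{Poisson}(\lambda)-\lambda)$ with $a>0$. Its cumulant generating function is $\Gamma(z)=\lambda(e^{az}-1-az)$.

**Lemma 1.** *Let $s>0$, $\Lambda\ge1$ and $\Gamma''(\Lambda)\le s/2$. Put $K(z)=sz^2/2-\Gamma(z)$. Then $e^{K(it)}$ is the Fourier transform of a real integrable function $f$, whose convolution with the law of $\Pi$ is the $N(0,s)$ density. Its negative part satisfies*

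$$\int f^-\le(\pi s)^{-1/2}e^{K(\Lambda)-\Lambda K'(\Lambda)}.$$

*Proof.* The function $e^{K(it)}$ is Hermitian and of Schwartz class, which gives the first claim. For real $u\le\Lambda$, shifting the contour gives

$$f(x)=\frac{e^{K(u)-ux}}{2\pi}\int e^{K(u+it)-K(u)-itx}\,dt.$$

Since $|\Gamma''|\le s/2$ on $\operatorname{Re}z\le\Lambda$,

$$K(u+it)-K(u)-itK'(u)=-st^2/2+\vartheta(t),\qquad|\vartheta(t)|\le st^2/4.$$

Every $x\le K'(\Lambda)$ equals $K'(u)$ for some $u\le\Lambda$. For that $u$, the integral differs from $\int e^{-st^2/2}dt$ by at most

$$\int e^{-st^2/2}(e^{st^2/4}-1)\,dt=(\sqrt2-1)\int e^{-st^2/2}dt.$$

Hence $f(x)>0$. For larger $x$, taking $u=\Lambda$ gives $|f(x)|\le(\pi s)^{-1/2}e^{K(\Lambda)-\Lambda x}$. Integrate this bound. ∎

Write $\bar f=f^+/\int f^+$, so that $\|\bar f-f\|_1\le2\int f^-$.

Our alternatives $M_n$ keep the coefficients and the law of $(Z,W)$. They take $R\sim N(0,\sigma_R^2)$, $\eta$ and $\zeta$ independent, and set

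$$U^*=\beta R+\eta,\qquad V^*=(R-U^*)/\theta_1,\qquad\varepsilon=-\zeta/\theta_1.$$

Then $M_n\in\mathcal M$ and $A(M_n)=EG_0(\eta^\circ)$. The data are a fixed function of $(D,R,\eta+\zeta)$. If $\eta+\zeta$ has total variation distance $o(1/n)$ from $N(0,1)$, validity therefore implies

$$P_0\{\hat c_n\ge A(M_n)\}\ge1-\alpha-o(1).$$

It remains to choose $\eta$ and $\zeta$.

*Case II.* For a small constant $c_0$, take

$$s=1,\qquad\Lambda=\sqrt{2\log n}+2,\qquad a=a^*+1/\Lambda,\qquad\lambda=c_0e^{-a\Lambda}.$$

Then $\Gamma''(\Lambda)\le1/2$ and $\Gamma'(\Lambda)\le1$. Thus

$$K(\Lambda)-\Lambda K'(\Lambda)\le-\Lambda^2/2+\Lambda=-\log n-\sqrt{2\log n},$$

and $\int f^-=o(1/n)$. If $s^*=0$, let $\eta=\Pi$ and $\zeta\sim\bar f$. If $s^*=1$, exchange them. By (A.2),

$$A(M_n)-\bar A=\lambda J(a)+O(\lambda^2+1/n)\ge cr_n,$$

because $J(a)\sim J'(a^*)/\Lambda$.

*Case III.* Choose $c_0>0$ with $ec_0\le s^*/2$ and $s\equiv s^*+c_0\le1$. Take

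$$\Lambda^2=8s^{-1}\log n,\qquad a=1/\Lambda,\qquad\lambda=c_0\Lambda^2.$$

Lemma 1 applies, and $K(\Lambda)-\Lambda K'(\Lambda)=-\int_0^\Lambda uK''(u)\,du\le-2\log n$. Let $\eta\sim\bar f$ and $\zeta=\Pi+\sqrt{1-s}\,N$. We have $|e^{K(it)}|^2=e^{-s^*t^2-\varrho(t)}$, where

$$0\le\varrho(t)=c_0t^2-2\lambda(1-\cos at)=c_0a^2t^4/12+O(a^4t^6).$$

By (A.1), $A(M_n)-\bar A=-c_0a^2\psi''(s^*)/12+O(a^4)\ge c/\log n$.

*Mixtures.* For each $n$, approximate $\bar f$ in $L^1$, and the other law weakly, by finite normal mixtures. The convolution then converges in $L^1$, and $A$ converges. Choose the approximation close enough, and move the error means into the intercepts.

*Case I.* Take the Gaussian structure with $s=s^*$, and change $\sigma_R^2$ by $\pm Cr_n$ with $\beta$ fixed. Since $\psi'(s^*)\ne0$, one sign raises $A$ by at least $r_n$. The Hellinger distance per observation is $O(r_n)=o(n^{-1/2})$, so the total variation distance between the samples vanishes. ∎

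### A.3 Summands of an almost normal variable

In both lemmas, $\xi$ and $\zeta$ are independent and depend on $n$. The first lemma is Sapogov's argument applied to $\xi^\circ$.

**Lemma 2.** *If $\xi+\zeta$ is within $n^{-c}$ of $N(0,1)$, there are $s_n\in[0,1]$ such that*

$$\big||\varphi_\xi(t)|^2-e^{-s_nt^2}\big|\le C(1+t^4)/\log n\quad\text{for all }t.$$

*Proof.* Shift the summands so that $\xi$ has median zero. Then $P(\pm\zeta>x)\le2P(\pm(\xi+\zeta)>x)$. Hence $\zeta$ has a bounded median, and a similar tail bound holds for $\xi$.

Put $\ell=\sqrt{\log n}$, and replace each summand by zero when it exceeds $\ell$ in absolute value. This changes the laws by a polynomially small amount in total variation. Integration by parts shows that $\operatorname{Var}\xi\le1+n^{-c}$. It also shows that, for a small constant $b$,

$$|Ee^{z(\xi+\zeta)}-e^{z^2/2}|<|e^{z^2/2}|\quad\text{on }|z|\le b\ell.$$

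Thus $\log Ee^{z\xi}$ is analytic on this disc, with real part at most $b\ell^2$. By Carathéodory's inequality, its $k$th Taylor coefficient has modulus at most $2b\ell^2(b\ell)^{-k}$. Odd terms cancel in $\log|\varphi_\xi(t)|^2$, which therefore equals $-t^2\operatorname{Var}\xi+O(t^4/\ell^2)$ for $|t|\le b\ell/2$. Take $s_n=\min(\operatorname{Var}\xi,1)$. For larger $|t|$ the claim is trivial. ∎

**Lemma 3.** *Let $\Lambda=\Lambda_n\to\infty$, and suppose that*

$$\sup_{y\le\Lambda}\Big|\frac{P(\pm(\xi+\zeta)>y)}{\bar\Phi(y)}-1\Big|\to0\tag{A.3}$$

*for both signs. Suppose that $\xi$ has median zero, that $w\equiv E(\xi^2\wedge1)\to0$, and that $P(|\xi|>b)\ge cw$ for fixed $b,c>0$. Then $Ee^{\Lambda\min(|\xi|,\bar x)}=O(1)$ for every fixed $\bar x>0$.*

*Proof.* We locate the first point where a tail of $\zeta$ falls to half the normal tail. We then show, by tilting at that point, that it must be close to $\Lambda$.

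*Step 1: reduction.* Put

$$\rho_\pm(y)=\frac{P(\pm\zeta>y)}{\bar\Phi(y)},\qquad k(y,x)=\frac{\bar\Phi(y-x)}{\bar\Phi(y)}.$$

By (A.3), uniformly in $y\le\Lambda$,

$$E[\rho_+(y-\xi)\,k(y,\xi)]=1+o(1),\tag{A.4}$$

and likewise after reflection. Since $\xi$ has median zero, $\rho_\pm\le3$ on $(-\infty,\Lambda]$. Define

$$y_0=\Lambda\wedge\inf\{y:\min(\rho_+(y),\rho_-(y))<1/2\}.$$

Because $\zeta$ converges weakly to $N(0,1)$, we have $y_0\to\infty$. Equation (A.4) at $y_0$ and its reflection give $E[k(y_0,\pm\xi);\pm\xi>0]\le3$. For $x\ge0$, the function $k(y_0,x)$ is increasing and at least $e^{y_0x-x^2/2}$. Therefore

$$Ee^{y_0\min(|\xi|,\bar x)}=O(1)\ \text{ for each }\bar x,\qquad\text{and hence}\qquad w\le Ce^{-by_0}.\tag{A.5}$$

It suffices to show that $\Lambda-y_0$ is bounded. Suppose that $\Lambda-y_0\to\infty$ along a subsequence. By right continuity, and reflecting if needed, $\rho_+(y_0)\le1/2$.

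*Step 2: tightness.* As $y\to\infty$, we have $k(y+u,x)/k(y,x)\to e^{ux}$ locally uniformly in $(u,x)$. By log-concavity of $\bar\Phi$, this ratio increases in $x$ when $u>0$. In particular, $k(y,x)$ increases in $y$ when $x>0$.

Fix $u\ge0$ and $\bar x>u+1$. On $\{\xi>\bar x\}$ we have $\rho_+(y_0+u+1-\xi)\ge1/2$, so (A.4) gives $E[k(y_0+u+1,\xi);\xi>\bar x]\le3$. Consequently

$$\limsup_nE[k(y_0+u,\xi);\xi>\bar x]\le3e^{-\bar x}.\tag{A.6}$$

The measures $\nu_n(dx)=k(y_0,x)P(\xi\in dx)$ are thus bounded and tight. Pass to a subsequence along which $\nu_n\to\nu$ weakly and $\rho_+(y_0+u)1\{y_0+u\le\Lambda\}\to\rho(u)$ weak-$*$ in $L^\infty$. Since $\xi\to0$ in probability and has median zero, $\nu(\{0\})\ge1/2$.

*Step 3: a limiting factorization.* Integrate (A.4) at $y=y_0+u$ against a continuous, compactly supported function $\chi(u)$. The event $\{\xi<-1\}$ contributes $o(1)$, because on it the integrand of (A.4) is at most $\rho_+(y)\le3$. Large values of $\xi$ are controlled by (A.6). On compact sets, the functions

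$$x\mapsto\int\chi(u)\rho_+(y_0+u-x)e^{ux}\,du$$

are equicontinuous and converge pointwise, so they converge uniformly. It follows that $\int\rho(u-x)e^{ux}\nu(dx)=1$ for almost every $u$. Multiplying by $\phi(u)$ gives

$$(\rho\phi)*(e^{x^2/2}\nu)=\phi.$$

Both factors are nonnegative, and their masses have product one. By Cramér's theorem, the second is proportional to a normal law or a point mass. It has an atom at zero, so $\nu$ is concentrated at zero.

*Step 4: contradiction.* Step 3 and (A.6) give $E[k(y_0+1,\xi);\xi>b/2]\to0$. The normal hazard rate is at most $y_0+2$ below $y_0+1$, so (A.5) gives

$$E[k(y_0+1,\xi);\,y_0^{-2}<\xi\le b/2]\le y_0^4\,w\,e^{(y_0+2)b/2}\to0.$$

Now evaluate (A.4) at $y=y_0+y_0^{-2}$. The event $\{\xi>y_0^{-2}\}$ contributes $o(1)$. Its complement contributes at most $P(\zeta>y_0)/\bar\Phi(y)\le1/2+o(1)$. This contradicts (A.4). ∎

### A.4 Proof of Proposition 2

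The class $\mathcal P$ has finite VC dimension $d_0$. By the relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), for every $P$,

$$\operatorname{dist}(P_n,P)\le2\sqrt{\{d_0\log(2n+1)+\log4n\}/n}$$

with probability at least $1-2/n$. This proves validity.

For the rates, it now suffices to bound $A(M_n)-\bar A$ along every sequence, or subsequence, with

$$\operatorname{dist}(P_{M_n},P_0)\le2\epsilon_n,\qquad A(M_n)\ge\bar A.$$

Below, variables and coefficients belong to $M_n$, and a subscript $0$ marks those of $P_0$. The quantities $\beta,\sigma_R,\tau,G_s$ always refer to $P_0$. Relocate the errors so that the intercepts of $Q$ and of the first stage equal their true values. The symbol $\delta_n$ denotes any sequence of the form $n^{-\kappa+o(1)}$. Put $h=1/\log n$ and $\Lambda=\sqrt{2\log n}-1$.

**Step 1: the reduced form.** We prove three facts.

(a) All slope coefficients differ from their true values by at most $\delta_n$.

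(b) The law $\mathsf F$ of $(R,S)$ is within $\delta_n$ of $\mathsf F_0=N(0,\sigma_R^2)\otimes N(0,1)$.

(c) $P(\pm S>y\mid0<R\le h)/\bar\Phi(y)\to1$ uniformly in $y\le\Lambda$.

By nonsingularity and compactness of the sphere, there are $c,C$ with the following property. For every unit vector $u$ there is $b\in[-C,C]$ such that

$$\mathcal B_-=\{u'D\le b,\ |D|_\infty\le C\},\qquad\mathcal B_+=\{u'D\ge b+c,\ |D|_\infty\le C\}$$

both have $P_0$-probability at least $c$.

Write $\gamma-\gamma_0=tu$, where $t\ge0$ is bounded. Choose a constant $r$ with $Q+r>0$ on $\mathcal B_\pm$. Under $M_n$, the event $\{Y>Q+r\}$ has the same conditional probability on both sets. Under $P_0$ these probabilities are $E[\bar\Phi((r+tu'D)/\sigma_R)\mid\mathcal B_\pm]$, which differ by at least $ct$. Hence $t=O(\epsilon_n)$.

Similarly, write the difference of the first-stage slopes as $tu$, and use the event $\{X-\pi_1'Z-\pi_2'W>-tb\}$. This gives $\Phi(ct)-1/2=O(\epsilon_n)$. The slopes $\theta$ are smooth functions of $(\gamma,\pi)$ near the truth, so (a) holds with error $O(\epsilon_n)$.

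Let $P_1$ be the law of the data when the coefficients are those of $M_n$ and $(D,R,S)$ is distributed as under $P_0$. Given $D$, the pair $(Q+R,X)$ is normal under both laws. The Hellinger distance between $P_1$ and $P_0$ is therefore $O(\epsilon_n)$, and $\operatorname{dist}(P_{M_n},P_1)=O(\epsilon_n)$.

For a rectangle $F\subset\{R>-q\}$, the event $\{Q>q,(R,S)\in F\}$ is uncensored and belongs to $\mathcal P$. So does $\{Q>q\}$ belong to $\mathcal P$. Independence gives

$$\big|\sqrt{\mathsf F(F)}-\sqrt{\mathsf F_0(F)}\big|\le C\epsilon_n/\sqrt{p(q)},\qquad p(q)=P_1(Q>q).\tag{A.7}$$

Taking $q=0$ proves (c), because $h\bar\Phi(\Lambda)/\epsilon_n^2\to\infty$.

Let $q_n=\lceil\sigma_R\sqrt{2\kappa\log n}\rceil$. Since $\kappa\sigma_R^2/\varsigma^2\le1-\kappa$, for $0\le q\le q_n$ we have

$$p(q)\ge P_0(Q_0>q+1)-C\epsilon_n^2\ge n^{-o(1)}e^{-q^2/(2\varsigma^2)}\ge n^{\kappa-1-o(1)}.$$

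If $F\subset\{-q<R\le1-q\}$, it follows that $\mathsf F_0(F)/p(q)\le n^{1-2\kappa+o(1)}$. Then (A.7) yields

$$|\mathsf F(F)-\mathsf F_0(F)|\le C\epsilon_n\sqrt{\mathsf F_0(F)/p(q)}+C\epsilon_n^2/p(q)\le\delta_n.$$

Sum over $q=1,\dots,q_n$ and the region $\{R>0\}$. The remaining region has mass at most $\delta_n$ under $\mathsf F_0$, and hence under $\mathsf F$. This proves (b).

**Step 2: removing the dependence between $\eta$ and $R$.** Let $\xi$ be independent of $\zeta$, with the law of $\eta$ given $0<R\le h$. By (b) and (c), $\xi+\zeta$ is within $\delta_n$ of $N(0,1)$ and satisfies (A.3). We claim that, for $1\le L^2\le\kappa\log n$,

$$|A(M_n)-EG_0(\xi^\circ)|\le CL^{-2}\min(v_\xi,v_\zeta)+\delta_ne^{L^2/2}.\tag{A.8}$$

We compare

$$T=\theta_1V^*+\tilde U^*=(1-\beta)R-\eta+\beta\tilde R+\tilde\eta\qquad\text{with}\qquad T'=\tau N+\xi^\circ.$$

Moving a constant between $\eta$ and $\zeta$ changes neither, so let $\xi$ have median zero. Put

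$$\mathcal E(u,t)=Ee^{iuR+it\eta}-e^{-\sigma_R^2u^2/2}\varphi_\xi(t).$$

Then $|\varphi_T(t)-\varphi_{T'}(t)|\le|\mathcal E((1-\beta)t,-t)|+|\mathcal E(\beta t,t)|$.

Apply integration by parts on $[-\log n,\log n]$ to the laws of $(R,S)$ and $\xi+\zeta$. This gives

$$|\varphi_\zeta(t)\mathcal E(u,t)|\le\delta_n(1+|u|)(1+|t|),\qquad|\varphi_\xi(t)\varphi_\zeta(t)-e^{-t^2/2}|\le\delta_n(1+|t|).$$

For $t^2\le\kappa\log n$ we therefore have $|\varphi_\zeta(t)|\ge e^{-t^2/2}/2$, and

$$|\mathcal E(u,t)|\le\delta_n(1+|u|)e^{t^2/2}.\tag{A.9}$$

Next let $|t|\ge1$ and $|u|\le C|t|$. On the one hand,

$$|\mathcal E|\le|\varphi_\zeta|^2|\mathcal E|+2(1-|\varphi_\zeta|^2)\le Ct^2(\delta_n+v_\zeta).$$

On the other hand, $|e^{itx}-1-it\sin x|\le Ct^2(x^2\wedge1)$ gives

$$\mathcal E(u,t)=\mathcal E(u,0)+\tfrac t2\{\mathcal E(u,1)-\mathcal E(u,-1)\}+O\big(t^2\{E(\eta^2\wedge1)+E(\xi^2\wedge1)\}\big).$$

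By (A.9) with $u=0$,

$$E(\eta^2\wedge1)\le C\int_0^1(1-\operatorname{Re}\varphi_\eta)\le Cv_\xi+\delta_n.$$

Combining these bounds gives $|\mathcal E(u,t)|\le Ct^2\{\min(v_\xi,v_\zeta)+\delta_n\}$.

Now use Fourier inversion, with (A.9) for $|t|\le L$, and with the last bound and $|\varphi_Q(t)|\le C|t|^{-5}$ for $|t|>L$. The densities of $Q+T$ and $Q+T'$ differ by at most the right side of (A.8). So do their probabilities of $(0,n]$, since the transform of that indicator is bounded by $\min(n,2/|t|)$. Their probabilities of $(n,\infty)$ are at most $\delta_n$. Indeed, $P(Q>n/2)\le\delta_n$, $P(\zeta^\circ\ge0)\ge1/2$, and (b) controls the tails of $T+\zeta^\circ$ and $T'+\zeta^\circ$.

Finally, $P(q+T'>0)$ and $f_{T'}(-q)$ are Lipschitz in $q$ and of bounded variation, uniformly in $n$. The law of $Q$ under $M_n$ is within $4\epsilon_n$ of its law under $P_0$, and $E_{P_0}|Q-Q_0|\le\delta_n$. Replacing $Q$ and $\theta_j$ by their true counterparts thus costs at most $\delta_n$. This proves (A.8).

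**Step 3: the three cases.** Take $L^2=\kappa\log n$. Lemma 2, (A.1) and (A.8) give

$$A(M_n)=\psi(s_n)+O(1/\log n).$$

This settles Case III. It also shows that $s_n\to s^*$, since $A(M_n)\ge\bar A$.

In Cases I and II, let $\Delta=\xi^\circ$ if $s^*=0$ and $\Delta=\zeta^\circ$ if $s^*=1$. Then $\varphi_\Delta\to1$ pointwise, so $v\equiv E(\Delta^2\wedge1)\to0$. By (A.2) and (A.8),

$$A(M_n)-\bar A\le\tfrac12EJ(\Delta)+Cv(v+L^{-2})+\delta_ne^{L^2/2}.\tag{A.10}$$

In Case I, $EJ(\Delta)\le-cv$. Taking $L$ to be a large constant leaves only $\delta_n$, as required.

In Case II, take $L^2=\kappa\log n$, so that the last term of (A.10) is $o(r_n)$. We may restrict attention to $n$ with $A(M_n)-\bar A>r_n$. Since

$$J(a)\le-c(a^2\wedge1)+C\,1\{|a|>a^*/2\},$$

inequality (A.10) forces $P(|\Delta|>a^*/2)\ge cv$.

Center the summand that generates $\Delta$ at its median, and shift the other summand oppositely. The centered summand satisfies the conditions of Lemma 3 with $b=a^*/4$. Applying the lemma to two independent copies gives

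$$Ee^{\Lambda\min(|\Delta|,2a^*)}=O(1).\tag{A.11}$$

In particular $v\le Ce^{-a^*\Lambda/2}$, so the middle term of (A.10) is eventually at most $v/\Lambda$.

On $[0,a^*]$ we have $J(a)\le-c(a^2\wedge1)(a^*-a)$. Hence $J(a)/2+(a^2\wedge1)/\Lambda$ is nonpositive for $|a|\le a^*-C/\Lambda$. Elsewhere it is at most $C(\min(|a|,2a^*)-a^*)_++1/\Lambda$. For every $a$, therefore,

$$\tfrac12J(a)+\frac{a^2\wedge1}{\Lambda}\le\frac C\Lambda\,e^{\Lambda\{\min(|a|,2a^*)-a^*\}}.$$

By (A.10) and (A.11), $A(M_n)-\bar A\le C\Lambda^{-1}e^{-a^*\Lambda}+o(r_n)=O(r_n)$. ∎

### A.5 Proof of Proposition 3

Section A.2 does not use the form of $m$. Steps 2 and 3 of Section A.4 use it only through (a)–(c). It remains to prove these three facts for some $\kappa\in(0,1/2]$. For a cube $\mathcal B$ of values of $D$ and the events $F$ used below,

$$\big|\sqrt{P_{M_n}(F\mid\mathcal B)}-\sqrt{P_0(F\mid\mathcal B)}\big|\le4\epsilon_n/\sqrt{P_0(\mathcal B)}.\tag{A.12}$$

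*(a)* The first-stage argument is unchanged. Write $\gamma-\gamma_0=tu$ with $|u|=1$ and $t>0$. Since $|\gamma|=|\gamma_0|$, we have $\gamma'u=t/2=-\gamma_0'u$. Take cubes of side $ct$ centered at $u$ and $-u$. Under $M_n$, the conditional probability of $Y=1$ is at least as large on the first cube as on the second. Under $P_0$ it is smaller by at least $ct$. Both cubes have $P_0$-probability at least $ct^d$, so $t^{d+1}=O(\epsilon_n)$.

*(b)* Put $V^\dagger=-\theta_1V=S-(1-\beta)R$, which is an affine function of the data. Let $\Psi(r,y)=P(R>r,V^\dagger>y)$, with normal counterpart $\Psi_0$.

For small $\ell$, choose cubes $\mathcal B_\pm$ of side $c\ell$, at distance $O(1+|r|)$ from the origin, on which $0\le\pm(Q+r)\le\ell$. Then $P_0(\mathcal B_\pm)\ge c\ell^de^{-Cr^2}$, and under $M_n$

$$P(Y=1,V^\dagger>y\mid\mathcal B_-)\le\Psi(r,y)\le P(Y=1,V^\dagger>y\mid\mathcal B_+).$$

Let $|r|,|y|\le2\sqrt{\log n}$. By (a), the same two conditional probabilities under $P_0$ lie between $\Psi_0(r+\ell',y+\ell')$ and $\Psi_0(r-\ell',y-\ell')$, where $\ell'=\ell+n^{-c}$.

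Take $\ell=n^{-c_1}$ and $|r|,|y|\le c_1\sqrt{\log n}$, with $c_1$ small. By (A.12), $\Psi-\Psi_0$ is polynomially small on this square. The normal mass outside the square is polynomially small too, so the same holds everywhere. Splitting the range of $R$ into polynomially short intervals transfers the bound to $(R,S)$, with a smaller exponent.

*(c)* Values $y\le0$ are covered by (b). For the others, take $\ell=h^3$, $r\in\{0,h\}$ and $-1\le y\le\Lambda+1/2$.

Suppose first that $\beta\le1$. Then $\Psi_0(r,y)\le C\bar\Phi(y)$, and shifting both arguments by $\ell'$ changes $\Psi_0$ by $O(\ell'\Lambda\bar\Phi(y))$. Since $\bar\Phi(y)\ge n^{-1}e^{c\sqrt{\log n}}$, the right side of (A.12) is $o(h^2\sqrt{\bar\Phi(y)})$. Thus $\Psi(r,y)=\Psi_0(r,y)+o(h^2\bar\Phi(y))$. Subtracting the values at $r=0$ and $r=h$ gives

$$P(0<R\le h,\ V^\dagger>y)=(1+o(1))\,P(0<R\le h)\,\bar\Phi(y).$$

On $\{0<R\le h\}$ we have $S=V^\dagger+O(h)$, and $h\Lambda\to0$. This proves the claim for the upper tail. If $\beta>1$, use $\{R\le r\}$ and $\{Y=0\}$ instead. For the lower tail, exchange the two choices. ∎

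### A.6 Proof of Proposition 4

For $APE^{\rm Tob}$, $\psi(s)$ is proportional to $\Phi(\mu/\sigma_s)$. Uniqueness of $s^*$ forces $\mu\ne0$, so $\psi'$ never vanishes. Also, $J'(a)$ is proportional to $\phi(z+x)-\phi(z-x)$ with $x=a/\sigma_{s^*}$. This has a constant sign for $a>0$, so Case I holds.

For $APE^{\Pr}$,

$$\psi'(s^*)=\psi(s^*)\frac{z^2-1}{\sigma_{s^*}^2},\qquad\psi''(s^*)=\psi(s^*)\frac{z^4-6z^2+3}{\sigma_{s^*}^4}.$$

An interior maximizer therefore has $|z|=1$ and $\psi''(s^*)\ne0$, which is Case III.

If $|z|\ne1$, then $s^*$ is an endpoint and $J$ is proportional to $e^{-x^2/2}\cosh(zx)-1$. The derivative of $\log\cosh(zx)-x^2/2$ is $|z|\tanh(|z|x)-x$. It is concave on $x\ge0$, vanishes at zero with slope $z^2-1$, and tends to $-\infty$. For $|z|<1$ it is negative for all $x>0$, giving Case I. For $|z|>1$ it changes sign once. Then $J$ has exactly one positive zero, which is simple, giving Case II. ∎

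### A.7 Proof of Proposition 5

Continue with the notation of Section A.4, and write $\operatorname{Var}U^*=\beta^2\sigma_R^2+s$. Normality of $U^*$ and (A.9) with $u=\beta t$ give

$$|\varphi_\xi(t)|^2=e^{-st^2}+O(\delta_ne^{Ct^2}),\qquad t^2\le\kappa\log n.\tag{A.13}$$

Since $e^{-1}-\delta_n\le|\varphi_\xi(1)|^2\le1$, the number $s$ is within $\delta_n$ of $[0,1]$. We may replace it by the nearest point of that interval. It follows also that $|\varphi_\zeta(t)|^2=e^{-(1-s)t^2}+O(\delta_n)$ for $|t|\le2$.

Case I needs no further argument. In Case II, $\varphi_\Delta(t)=e^{-s't^2}+O(\delta_n)$ on $[0,2]$, with $s'=O(v+\delta_n)$. Therefore

$$P(|\Delta|>a^*/2)\le C\int_0^1E(1-\cos t\Delta)^2dt=C\int_0^1\big\{\tfrac32-2\varphi_\Delta(t)+\tfrac12\varphi_\Delta(2t)\big\}dt=O(v^2+\delta_n).$$

Hence $EJ(\Delta)\le-cv+\delta_n$. Inequality (A.10) with a large constant $L$ gives the claim.

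In Case III, $s\to s^*>0$. Both $|\varphi_T|\le|\varphi_{U^*}|$ and $|\varphi_{T'}|$ are then at most $e^{-ct^2}$. Take $L^2=c_1\log n$ with $c_1$ small. Frequencies above $L$ contribute a polynomially small amount in Step 2 of Section A.4 and in (A.1). The errors at lower frequencies are polynomially small by (A.9) and (A.13). Thus $A(M_n)\le\psi(s)+n^{-c}\le\bar A+n^{-c}$. ∎
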